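\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[A short proof of data-compatibility]
{A short proof of the data-compatibility of the hybrid subgradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hybrid Subgradient Method (HSM) minimizes a convex function over the fixed
point set of a nonexpansive operator. Censor, Zaknoon and Zaslavski proved
that, if the operator has convergent orbits and a relatively compact range,
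then all sequences generated by the method are data-compatible from one common
index on. We give a short, self-contained proof of this theorem. It extracts
one convergent subsequence and iterates one scalar inequality, and it has no
separate stage in which the iterates are shown to become nearly feasible.
\end{abstract}

\maketitle

\section{Introduction}

In many constrained minimization problems the constraints are given as the
fixed point set of a nonexpansive operator $T$ which is easy to apply, while
the projection onto that set is not. The Hybrid Subgradient Method (HSM)
handles such problems by following each subgradient step for the target
function $f$ with one application of $T$. Its iterates need not be feasible,
and their function values need not decrease.

Nevertheless, Censor, Zaknoon and Zaslavski \cite[Theorem 6.1]{CZZ} showed
that the iterates become, and remain, \emph{data-compatible}: their distance
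to the solution set and their excess function value are both within prescribed
tolerances. The number of steps needed is bounded independently of the initial
point and of the subgradients selected. Our purpose is to prove this theorem
more simply, with no added hypothesis and with the same uniformity.

The only earlier proof known to us is the one in \cite{CZZ}. It adapts the
analysis of string-averaging projections by Censor and Zaslavski \cite{CZ}.
Related asymptotic results were given by Shor \cite{Shor}, Nedi\'{c} and
Bertsekas \cite{NB}, Kiwiel \cite{Kiwiel}, and Helou Neto and De Pierro
\cite{HDP}. The last of these works admits general feasibility operators in
$\mathbb{R}^{p}$, but requires them to bring an infeasible point strictly
closer to every feasible point; see also \cite[Section 2]{OHC}. The operators
considered here need not do so. An example is $Tx=\min\{|x|,1\}$ on
$\mathbb{R}$, which brings $-1$ no closer to the fixed point $0$.

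Section \ref{sec:dc} recalls data-compatibility, and Section \ref{sec:origin}
says what is borrowed and what is simplified. The problem and the algorithm
are stated in Section \ref{sec:problem}. Sections \ref{sec:inexact} and
\ref{sec:main} contain the whole proof, which invokes no result from the
references.

\section{Data-compatibility}\label{sec:dc}

Throughout, $H$ is a real Hilbert space, $B(0,r)$ is the closed ball of radius
$r$ about the origin, and $d(x,E):=\inf_{y\in E}\|x-y\|$. We write $\SOL(f,C)$
for the set of minimizers of $f:H\to\mathbb{R}$ over $C\subseteq H$. The
following notion is that of \cite[Definition 2.4]{CZZ}.

\begin{definition}
Let $\tau\geq0$, $\bar L>0$ and $\SOL(f,C)\neq\varnothing$. A point $x\in H$
is \emph{$(\tau,\bar L)$-compatible} with the data $(C,f)$ if
\[
d(x,\SOL(f,C))\leq\tau\quad\text{and}\quad
f(x)\leq f(z)+\tau\bar L\ \text{ for all }z\in\SOL(f,C).
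\]
\end{definition}

\section{Origin of the argument}\label{sec:origin}

The proof in \cite{CZZ} treats feasibility first and optimality afterwards. A
chain of six statements (Lemma 5.1, Proposition 5.3 and Theorems 5.2--5.5
there) shows that the powers of $T$ converge uniformly, and then that inexact
orbits approach the fixed point set uniformly. A second compactness statement,
left to the reader at (6.17) there, places nearly feasible points of nearly
minimal value close to the solution set. After a descent lemma, one argument
by contradiction shows that the iterates enter a neighborhood of the solution
set, and another shows that they never leave a larger one.

Our simplification is not to measure the distance to the fixed point set at
all. By the form of the algorithm, a late iterate is close to a point
$T^{n}u$, with $u$ in a compact set. One convergent subsequence shows directly
that, for a suitable $n$, such a point is either close to the solution set or
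has a function value well above the minimum (Lemma \ref{lem:key}). This
replaces both the uniform convergence theory and the second compactness
statement. The same integer $n$ serves as the number of steps we look back,
and determines the tolerance and the rate of descent. A single recursion,
\eqref{eq:rec} below, then gives both entrance and confinement.

The individual estimates are not new. Comparing an inexact orbit with an exact
one over a fixed number of steps is taken from the proofs of
\cite[Theorem 6]{CZ} and \cite[Proposition 5.3]{CZZ}. The passage to the limit
in Lemma \ref{lem:key} is the usual equicontinuity argument. Testing the
subgradient inequality at a shifted minimizer is taken from
\cite[Lemma 10]{CZ} and \cite[Lemma 6.1]{CZZ}. Dividing the steps into two
cases according to the function value is classical for subgradient methods;
see \cite[Theorem 2.2]{Shor}, \cite{NB,Kiwiel} and, for a recent treatment of
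constant step sizes, \cite{Dwork}.

\section{The problem and the algorithm}\label{sec:problem}

The problem is to minimize $f$ over $\Fix(T):=\{x\in H\mid Tx=x\}$, under the
hypotheses of \cite[Theorem 6.1]{CZZ}, which we collect here.

\begin{condition}\label{cond}
The operator $T:H\to H$ and the function $f:H\to\mathbb{R}$ have the following
properties.
\begin{enumerate}
\item $T$ is nonexpansive: $\|Tx-Ty\|\leq\|x-y\|$ for all $x,y\in H$.
\item The limit $\lim_{j\to\infty}T^{j}u$ exists for every $u\in H$.
\item The set $X:=\cl(T(H))$ is compact.
\item $f$ is convex, and is Lipschitz on bounded sets.
\end{enumerate}
\end{condition}

Since $T$ is continuous, each limit in (2) is a fixed point, and $\Fix(T)$ is
a nonempty closed subset of $X$. Hence the continuous function $f$ attains its
minimum $f_{*}$ over $\Fix(T)$, and the solution set
\[
S:=\SOL(f,\Fix(T))
\]
is nonempty and compact. Fix $M>0$ with $X\subseteq B(0,M)$, and any
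$\bar L>0$ with
\begin{equation}\label{eq:L}
|f(x)-f(y)|\leq\bar L\|x-y\|\quad\text{for all }x,y\in B(0,M+1).
\end{equation}
In \cite{CZZ}, $\bar L$ is a Lipschitz constant on the larger ball
$B(0,3M+2)$, so every constant allowed there is allowed here.

\begin{algorithm}[HSM]\label{alg}
\leavevmode

\textbf{Initialization}: Take step sizes
$\{\alpha_{k}\}_{k=0}^{\infty}\subset(0,1]$ and any $x^{0}\in H$.

\textbf{Iterative step}: Select a subgradient $s^{k}\in\partial f(x^{k})$. Put
$e^{k}:=s^{k}/\|s^{k}\|$ if $s^{k}\neq0$, and $e^{k}:=0$ otherwise. Set
\begin{equation}\label{eq:step}
x^{k+1}:=T(x^{k}-\alpha_{k}e^{k}).
\end{equation}
\end{algorithm}

Whatever $x^{0}$ is, we have $x^{k}\in X$ for all $k\geq1$.

\section{Inexact iterates}\label{sec:inexact}

By \eqref{eq:step} and nonexpansiveness, $\|x^{j+1}-Tx^{j}\|\leq\alpha_{j}$.
The powers of $T$ are also nonexpansive, so telescoping gives, for
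$k\geq n\geq1$,
\begin{equation}\label{eq:window}
\|x^{k}-T^{n}x^{k-n}\|
\leq\sum_{j=k-n}^{k-1}\|T^{k-j-1}x^{j+1}-T^{k-j}x^{j}\|
\leq\sum_{j=k-n}^{k-1}\alpha_{j}.
\end{equation}
Thus, once the steps are small, the iterates are close to $T^{n}(X)$. Our one
lemma concerns such points.

\begin{lemma}\label{lem:key}
Let Condition \ref{cond} hold and let $\tau>0$. There is an integer $n\geq1$
such that, whenever $u\in X$ and $y\in H$ satisfy
\begin{equation}\label{eq:hyp}
\|y-T^{n}u\|\leq1/n\quad\text{and}\quad f(y)\leq f_{*}+\bar L/n,
\end{equation}
we have $d(y,S)+1/n\leq\tau$.
\end{lemma}

\begin{proof}
Otherwise, for every $n$ some pair $u^{n}\in X$, $y^{n}\in H$ satisfies
\eqref{eq:hyp} and $d(y^{n},S)+1/n>\tau$. Let $n\to\infty$ along a subsequence
on which $u^{n}$ converges, say to $u$, and put
$z:=\lim_{j\to\infty}T^{j}u\in\Fix(T)$. As $T^{n}$ is nonexpansive,
\[
\|y^{n}-z\|\leq1/n+\|u^{n}-u\|+\|T^{n}u-z\|\to0.
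\]
By continuity $f(z)\leq f_{*}$, so $z\in S$. Hence $d(y^{n},S)+1/n\to0$ along
the subsequence, a contradiction.
\end{proof}

\section{Data-compatibility of the hybrid subgradient method}\label{sec:main}

We can now prove the theorem of Censor, Zaknoon and Zaslavski.

\begin{theorem}\label{thm:main}
Let Condition \ref{cond} hold, let $\bar L$ satisfy \eqref{eq:L}, and let
$\{\alpha_{k}\}_{k=0}^{\infty}\subset(0,1]$ satisfy
\begin{equation}\label{eq:alpha}
\lim_{k\to\infty}\alpha_{k}=0\quad\text{and}\quad
\sum_{k=0}^{\infty}\alpha_{k}=\infty.
\end{equation}
For every $\tau>0$ there is an integer $K$ such that every sequence generated
by Algorithm \ref{alg} with these step sizes satisfies, for all $k\geq K$,
\[
d(x^{k},S)\leq\tau\quad\text{and}\quad
f(x^{k})\leq f(z)+\tau\bar L\ \text{ for all }z\in S.
\]
\end{theorem}

\begin{proof}
Take $n$ from Lemma \ref{lem:key}. By \eqref{eq:alpha}, there are integers
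$K>N>n$ with
\begin{equation}\label{eq:K}
\alpha_{j}\leq1/n^{2}\ \text{ for all }j\geq N-n,\qquad
\sum_{j=N}^{K-1}\alpha_{j}\geq4M^{2}n.
\end{equation}
With $K$ thus fixed, let $\{x^{k}\}$ be any sequence generated by the
algorithm, and put $d_{k}:=d(x^{k},S)$. We claim that
\begin{equation}\label{eq:rec}
d_{k+1}^{2}\leq\max\{\tau^{2},\ d_{k}^{2}-\alpha_{k}/n\}
\quad\text{for all }k\geq N.
\end{equation}
Fix $k\geq N$ and let $z$ be a point of $S$ nearest to $x^{k}$. Since $Tz=z$,
\begin{equation}\label{eq:one}
d_{k+1}\leq\|x^{k+1}-z\|\leq\|x^{k}-z-\alpha_{k}e^{k}\|.
\end{equation}

If $f(x^{k})\leq f_{*}+\bar L/n$, then by \eqref{eq:window} and \eqref{eq:K}
the lemma applies to $y=x^{k}$ and $u=x^{k-n}\in X$. So \eqref{eq:one} and
$\alpha_{k}\leq1/n$ give $d_{k+1}\leq d_{k}+1/n\leq\tau$.

Otherwise $f(x^{k})>f_{*}+\bar L/n\geq f(z+e^{k}/n)$, by \eqref{eq:L}, and the
subgradient inequality gives
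\[
\langle s^{k},\,z+e^{k}/n-x^{k}\rangle\leq f(z+e^{k}/n)-f(x^{k})<0.
\]
Hence $s^{k}\neq0$ and $\langle e^{k},x^{k}-z\rangle>1/n$. Squaring
\eqref{eq:one}, we obtain
\[
d_{k+1}^{2}\leq d_{k}^{2}-2\alpha_{k}/n+\alpha_{k}^{2}
\leq d_{k}^{2}-\alpha_{k}/n.
\]
This proves \eqref{eq:rec}.

Since $d_{N}\leq2M$, induction with \eqref{eq:rec} yields
\[
d_{k}^{2}\leq\max\Big\{\tau^{2},\ 4M^{2}-\frac1n\sum_{j=N}^{k-1}\alpha_{j}\Big\}
\quad\text{for all }k\geq N.
\]
For $k\geq K$ the second entry is at most $0$, by \eqref{eq:K}. Therefore
$d_{k}\leq\tau$, and \eqref{eq:L} gives
$f(x^{k})\leq f_{*}+\bar Ld_{k}\leq f_{*}+\tau\bar L$. As $f=f_{*}$ on $S$,
the theorem follows.
\end{proof}

The string-averaging and simultaneous projection results in
\cite[Sections 7 and 8]{CZZ} are deduced there from this theorem by particular
choices of $T$, so the simplification carries over to them.

\end{document}
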